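# Minimax quadratic hedging of Lipschitz claims in nonparametrically calibrated exponential Lévy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential Lévy model is calibrated to European option prices of one maturity, observed in Gaussian white noise of level $\epsilon$, and is then used to hedge a path-dependent claim. The claim is Lipschitz in the maximum norm, trading and monitoring take place on an arbitrary finite grid, and the mean squared hedging error is computed under the pricing measure. For all Lévy models with bounded exponential moments and variance bounded from below, we construct a strategy whose excess error over the optimal hedge is $O\big((\log\log\epsilon^{-1})^2/\log\epsilon^{-1}\big)$, uniformly in the claim and the grid. For pure jump models of activity at most $\alpha\in(0,2)$, the same strategy attains the denominator $(\log\epsilon^{-1})^{2/\alpha}$. If the noise decays at most exponentially in the log-strike and the model class is large enough, these rates are optimal in the worst case over claims and grids, even among strategies that learn from the price path. In contrast, the excess error of the usual hedge of a well-fitting model need not tend to zero.

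## 1 Introduction

The seller of a derivative bears two kinds of risk. The market may move in a way that the model foresees but that cannot be hedged, and the model itself may be wrong [4]. A nonparametric model protects against misspecification, but quoted prices determine it only in part. A practical measure of this indeterminacy is the loss from hedging with the calibrated model instead of the true one. We determine the order of this loss for quadratic hedging in exponential Lévy models.

Let the discounted stock price under the pricing measure be
$$S_t=e^{X_t},\qquad X\text{ a Lévy process}.\tag{1.1}$$
Nonparametric calibration of (1.1) to European options was introduced by Cont and Tankov [5]. Belomestny and Reiß [2] found the minimax rates for the Lévy triplet under finite activity, and Trabs [17, 18] treated infinite activity. Qin and Todorov [14] estimate the Lévy density of a semimartingale from short maturities. Söhl [15] constructed confidence sets for the triplet; see also [16]. He named the quantification of pricing and hedging errors as their purpose, and this is our starting point.

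Quadratic hedging in a known model is well understood [9, 10], and there are formulas and expansions for the errors of given strategies for European claims [3, 6]. For path-dependent claims, Jacod, Méléard and Protter [11] give conditions under which hedges converge along a sequence of models. Backhoff-Veraguas, Bartl, Beiglböck and Eder [1] bound hedging errors by an adapted Wasserstein distance; see [12] for Markovian couplings of Lévy processes. Option prices do not control the distance in [1]. A Brownian motion and a process with many small jumps have almost the same option prices, but their martingale parts are orthogonal under every bicausal coupling. To our knowledge, neither a rate nor uniform consistency was known for hedges of path-dependent claims based on a nonparametric calibration.

This obstacle is real. In Section 4.2 we give models that fit Black–Scholes prices arbitrarily well, while their hedges of a Lipschitz claim incur an excess error bounded away from zero. The reason is that the hedge is evaluated along a path which the calibrated model would not produce.

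Our remedy is to replace the observed past by a nearby random past that is typical for the calibrated model, and to average the model's hedge over these *shadow pasts*. They are simulated backwards in time from the present. Consider Lipschitz claims on finite grids, and models with bounded exponential moments and nondegenerate variance. If the characteristic exponent is known accurately up to frequency $U$, then the excess mean squared error under the pricing measure is $O((\log U/U)^2)$. The constant does not depend on the number of dates. No smoothness of the Lévy measure, no finite activity and no knowledge of the volatility are required. With a data-driven $U$ this gives the rates in the abstract. Under the additional conditions stated there, we prove matching lower bounds, including the iterated logarithm.

Two ingredients are borrowed. The coupling in the proof is an approximate version of the construction of Diaconis and Fill [7] for intertwined Markov chains. Transferring a strategy by conditional expectation along a coupling is an idea used in [1]. Our coupling is causal in one direction only, and two new observations make it useful. Read backwards, it essentially involves only the calibrated model. Moreover, a pair of orthogonality relations, one forward and one backward in time, replaces bicausality.

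Section 2 describes the model and the strategy. Section 3 contains the main results, Section 4 confidence statements and the counterexample, and Section 5 a conclusion. The auxiliary results are proved in Section 6.

## 2 The model and the strategy

### 2.1 The model

Let $X$ have volatility $\sigma\ge0$ and Lévy measure $\nu$, and put $\nu_\sigma(dx)=\sigma^2\delta_0(dx)+x^2\nu(dx)$. Since $S$ is a martingale, $\mathbb E e^{zX_t}=e^{t\kappa(z)}$ with
$$\kappa(z)=\frac{\sigma^2}{2}(z^2-z)+\int\big(e^{zx}-1-z(e^x-1)\big)\,\nu(dx).$$
We identify a model with its exponent $\kappa$. Fix a maturity $T$ and a constant $R$. The class $\mathcal G$ consists of all models with
$$\int(e^{-x}+e^{3x})\,\nu_\sigma(dx)\le R,\qquad \kappa(2)\ge 1/R .$$
For $\alpha\in[0,2]$, the subclass $\mathcal G_\alpha$ is defined by
$$\sigma^2u^2+\int\min(u^2x^2,1)\,\nu(dx)\le Ru^\alpha\qquad\text{for all }u\ge1 .$$
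Thus $\mathcal G_2=\mathcal G$. For $\alpha<2$ the volatility vanishes and the Blumenthal–Getoor index is at most $\alpha$. Models in $\mathcal G_0$ have jump intensity at most $R$.

We write $\lesssim$ for inequalities up to constants that depend only on $R$ and $T$, and also on $\alpha$ and the noise profile $\rho$ where these occur. Since $\kappa''(z)=\int e^{zx}\nu_\sigma(dx)$ and $\kappa(0)=\kappa(1)=0$, every model in $\mathcal G$ satisfies
$$|\kappa(z)|\lesssim1+|z|^2,\qquad \operatorname{Re}\kappa(z)\lesssim1\qquad(-1\le\operatorname{Re}z\le3).\tag{2.1}$$
With $S^*=\sup_{t\le T}S_t$, Doob's inequalities give
$$\mathbb E(S^*)^3\lesssim1,\qquad \mathbb P\big(\inf_{t\le T}S_t<a\big)\lesssim a .\tag{2.2}$$

**Observations.** Let $\mathcal O(x)=\mathbb E(S_T-e^x)^+$ for $x\ge0$ and $\mathcal O(x)=\mathbb E(e^x-S_T)^+$ for $x<0$. By Fubini's theorem,
$$\int e^{(z-1)x}\mathcal O(x)\,dx=\frac{e^{T\kappa(z)}-1}{z(z-1)}\qquad(-1<\operatorname{Re}z<3).\tag{2.3}$$
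As in [15], we observe at time zero
$$dZ(x)=\mathcal O(x)\,dx+\epsilon\rho(x)\,dW(x),\qquad \rho\in L^2(\mathbb R),$$
where the two-sided Brownian motion $W$ is independent of $S$. We put $\Lambda=\log(1/\epsilon)$.

**Claims.** A *grid* is a set of dates $0=t_0<\dots<t_N=T$. Write
$$\Delta_n=t_n-t_{n-1},\qquad S_n=S_{t_n},\qquad A_n=\log(S_n/S_{n-1}),\qquad Y_n=e^{A_n}-1,$$
and $A_{<n}=(A_1,\dots,A_{n-1})$. Let $\mu_n$ be the law of $A_n$. The return $Y_n$ is centered, with variance $v_n=e^{\Delta_n\kappa(2)}-1\asymp\Delta_n$. A *claim* is a payoff $H(S_1,\dots,S_N)$ with
$$|H(s)-H(s')|\le\max_n|s_n-s_n'|.$$
Up to a constant factor, this includes lookback, Asian, forward-start and drawdown options. Adding a constant to $H$ only shifts its price, so we assume $H(1,\dots,1)=0$. Then $|H|\le S^*$.

**Hedges.** A strategy consists of an initial capital $c$ and stock positions $\varphi_n$ chosen at time $t_{n-1}$. Its mean squared error is
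$$\mathbb E\Big(H-c-\sum_n\varphi_n(S_n-S_{n-1})\Big)^2.$$
By orthogonal projection, this is minimized by the price $p=\mathbb EH$ and the *model hedge*
$$\vartheta_n(s_1,\dots,s_{n-1})=\frac{\mathbb E\big[H(s_1,\dots,s_{n-1},\,s_{n-1}e^{A_n},\dots,s_{n-1}e^{A_n+\dots+A_N})\,Y_n\big]}{s_{n-1}v_n},\tag{2.4}$$
where $s_0=1$. We call the minimal error $\mathcal E$. The excess error, or *regret*, of $(c,\varphi)$ is
$$\mathcal R(c,\varphi)=(c-p)^2+\mathcal R_0(\varphi),\qquad \mathcal R_0(\varphi)=\sum_n v_n\,\mathbb E\big[(\varphi_n-\vartheta_n)^2S_{n-1}^2\big].\tag{2.5}$$
If the strategy depends on $Z$, these expectations are conditional on $Z$.

The numerator in (2.4) vanishes if $A_n$ is replaced by $0$ inside $H$. Subtracting this term and using the Lipschitz property gives
$$|\vartheta_n|\le\mathbb ES^*\lesssim1 .\tag{2.6}$$

### 2.2 The hedging method

Let $\kappa'\in\mathcal G$ be the model available to the hedger. Primes mark its quantities. For a cut-off $U\ge3$ put
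$$m=\lceil9\log U\rceil,\qquad \delta=em/U\asymp \log U/U .$$
Let $K$ be the density of a sum of $m$ independent uniform variables on $[-e/U,e/U]$. It is supported in $[-\delta,\delta]$.

Put $q_n'=K*\mu_n'$. The *splitting kernel* $\Pi_n'(z,\cdot)$ is the conditional law of a pair with law $\mu_n'\otimes K$, given that its sum equals $z$. Explicitly, it is the law of $(y,z-y)$, where $y$ is drawn from $K(z-y)\mu_n'(dy)/q_n'(z)$. If $q_n'(z)=0$, we take $y=z$.

At time $t_{n-1}$ the hedger has seen $A_{<n}$. Draw $\tilde\xi_{n-1}$ from $K$, and then draw
$$(\tilde A_k,\tilde\xi_{k-1})\sim\Pi_k'(A_k+\tilde\xi_k,\cdot)\qquad\text{for }k=n-1,n-2,\dots,1 .\tag{2.7}$$
The *shadow past* is $\tilde S_k=\exp(\tilde A_1+\dots+\tilde A_k)$, $k<n$. By telescoping, it is within $2\delta$ of the observed past on the logarithmic scale. The *shadow hedge* is
$$\vartheta_n^U=\mathbb E\big[\vartheta_n'(\tilde S_1,\dots,\tilde S_{n-1})\,\big|\,A_{<n}\big].\tag{2.8}$$
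It is determined by $\kappa'$, $U$, the claim and the observed returns. By (2.6) it is bounded.

It remains to choose $\kappa'$ and $U$ from the data. With $\mathcal Ff(u)=\int e^{iux}f(x)\,dx$, let
$$d(\mathcal O,\mathcal O')^2=\int\frac{|\mathcal{FO}(u)-\mathcal{FO}'(u)|^2}{1+u^2}\,du .$$
Define $d(Z,\mathcal O')$ in the same way, using $\int e^{iux}dZ(x)$. Fix a $d$-dense sequence of models in $\mathcal G$, and let $\hat\kappa$ be its first member with
$$d(Z,\hat{\mathcal O})\le\inf_{\kappa'\in\mathcal G}d(Z,\mathcal O')+\sqrt\epsilon .$$
Put $\gamma=1/200$ and $Q_U=\{z:-\tfrac12\le\operatorname{Re}z\le2,\ |\operatorname{Im}z|\le U\}$, and define
$$\hat U=\max\big\{U\in[3,\epsilon^{-\gamma}]:\ |e^{T\hat\kappa}|\ge\epsilon^\gamma\text{ on }Q_U\big\}.\tag{2.9}$$
For small $\epsilon$ this set is nonempty by (2.1). Our strategy $(\hat p,\hat\vartheta)$ consists of the price in the model $\hat\kappa$ and the shadow hedge for $\kappa'=\hat\kappa$ and $U=\hat U$.

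### 2.3 Discussion of the model

In a class as large as $\mathcal G$, the volatility cannot be separated uniformly from the small jumps. Neumann and Reiß [13] point this out for low-frequency data. They also note the relevance of $\nu_\sigma$ for quadratic hedging, as recalled in [15, Section 2.3]. The shadow hedge does not attempt this separation. It retains the observed path at scales above $\delta$ and lets the calibrated model supply the finer structure.

We measure errors under the pricing measure because it is the measure described by the option data. A consequence for other measures is given in Section 4.1.

## 3 The minimax regret

### 3.1 The main results

We first compare two fixed models $\kappa,\kappa'\in\mathcal G$ that satisfy, for some $U\ge3$,
$$\sup_{z\in Q_U}|\kappa(z)-\kappa'(z)|\le U^{-7}.\tag{3.1}$$
The following coupling is constructed in Section 6.1.

**Proposition 1.** *Assume (3.1) and fix a grid. There is a probability space carrying log-returns $(A_n)$ of the model $\kappa$, log-returns $(A_n')$ of the model $\kappa'$, random variables $a_n,a_n'$, and an event $F$ with $\mathbb P(F)\lesssim U^{-6}$, such that the following hold for every $n$.*

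1. *Outside $F$, $|\log S_n-\log S_n'|\le2\delta$.*
2. *The vector $(A_k')_{k\ge n}$ is independent of $(A_{<n},A'_{<n})$. The triple $(A_n',a_n,a_n')$ is independent of $A_{<n}$, and $\mathbb E|a_n-a_n'|\lesssim\Delta_nU^{-6}$.*
3. *$\mathbb E[Y_n-a_n\mid A_{<n},A_1',\dots,A_N']=0$.*
4. *$a_n'=\mathbb E[Y_n'\mid\mathcal B_n]$, where $A_1,\dots,A_N$ and $(A_k',a_k')_{k>n}$ are measurable for the $\sigma$-field $\mathcal B_n$.*
5. *On an extension of the space there is a shadow past $(\tilde S_k)_{k<n}$ whose conditional law given $A_{<n}$ is that of (2.7), and which equals $(S_k')_{k<n}$ outside $F$.*

**Theorem 1.** *Let $\kappa,\kappa'\in\mathcal G$ satisfy (3.1), and let $\kappa$ be the true model. For every grid and every claim,*
$$\mathcal R(p',\vartheta^U)\le C\Big(\frac{\log U}{U}\Big)^2\qquad\text{and}\qquad|\mathcal E-\mathcal E'|\le C\,\frac{\log U}{U},\tag{3.2}$$
*where $C$ depends only on $R$ and $T$.*

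*Proof.* We work on the space of Proposition 1, where $S^*$ and $S'^*$ denote the maxima over the grid. Write $H=H(S)$ and $H'=H(S')$. Hölder's inequality and (2.2) give
$$\|(S^*+S'^*)\mathbf 1_F\|_2\lesssim\mathbb P(F)^{1/6}\lesssim U^{-1}.\tag{3.3}$$
Together with property 1, this yields
$$\|H-H'\|_2\le\big\|\max_n|S_n-S_n'|\big\|_2\lesssim\delta .\tag{3.4}$$
In particular $|p-p'|\lesssim\delta$.

Let $\zeta_n$ be arbitrary square integrable functions of $A_{<n}$, and put
$$\|\zeta\|^2=\sum_nv_n\mathbb E\zeta_n^2,\qquad G=\sum_n\zeta_nY_n,\qquad G'=\sum_n\zeta_nY_n' .$$
Both sums have orthogonal terms, the second by property 2. Hence $\|G\|_2=\|\zeta\|$ and $\|G'\|_2\lesssim\|\zeta\|$. The variables $G$ and $G'$ need not be close. We show that nevertheless
$$|\mathbb E[HG]-\mathbb E[H'G']|\lesssim\delta\|\zeta\|.\tag{3.5}$$

Let $\bar H$ and $\bar H'$ be $H$ and $H'$ clipped to $[-U^2,U^2]$. Then $\|H-\bar H\|_2^2\le U^{-2}\mathbb E(S^*)^3$, and likewise for $H'$. It therefore suffices to prove (3.5) for the clipped payoffs, which still satisfy (3.4). Decompose $G-G'=I-I'+J$, where
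$$I=\sum_n\zeta_n(Y_n-a_n),\qquad I'=\sum_n\zeta_n(Y_n'-a_n'),\qquad J=\sum_n\zeta_n(a_n-a_n').$$
Property 3 gives $\mathbb E[\bar H'I]=0$, and property 4 gives $\mathbb E[\bar HI']=0$. Consequently
$$\mathbb E[\bar HG]-\mathbb E[\bar H'G']=\mathbb E\big[(\bar H-\bar H')(G+I')\big]+\mathbb E[\bar H'J].\tag{3.6}$$
The $n$-th term of $I'$ has conditional mean zero given $\mathcal B_n$, and all later terms are $\mathcal B_n$-measurable. So the terms are orthogonal, and by property 2,
$$\|I'\|_2^2\le\sum_nv_n'\mathbb E\zeta_n^2\lesssim\|\zeta\|^2 .$$
Property 2 also gives
$$|\mathbb E[\bar H'J]|\lesssim U^2\sum_n\Delta_nU^{-6}\,\mathbb E|\zeta_n|\lesssim U^{-4}\|\zeta\|.$$
Now (3.5) follows from (3.4) and (3.6).

By (2.4) and the first statement in property 2,
$$\mathbb E[HG]=\sum_nv_n\mathbb E[\zeta_n\vartheta_n(S)S_{n-1}],\qquad \mathbb E[H'G']=\sum_nv_n'\mathbb E[\zeta_n\vartheta_n'(S')S_{n-1}'].\tag{3.7}$$
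We make three replacements in the second sum, using (2.6) each time.

- We replace $v_n'$ by $v_n$. Since $2\in Q_U$, we have $|v_n-v_n'|\lesssim\Delta_nU^{-7}$.
- We replace the factor $S_{n-1}'$ by $S_{n-1}$, using (3.4).
- We replace $\vartheta_n'(S')$ by $\vartheta_n'(\tilde S)$, using property 5 and (3.3).

The total error is at most a constant times $\delta\sum_n\Delta_n\|\zeta_n\|_2\lesssim\delta\|\zeta\|$. Conditioning on $A_{<n}$ then turns $\vartheta_n'(\tilde S)$ into $\vartheta_n^U$. Thus
$$\Big|\sum_nv_n\mathbb E\big[\zeta_n(\vartheta_n-\vartheta_n^U)S_{n-1}\big]\Big|\lesssim\delta\|\zeta\| .$$
The choice $\zeta_n=(\vartheta_n-\vartheta_n^U)S_{n-1}$ gives $\mathcal R_0(\vartheta^U)\lesssim\delta^2$. This proves the first bound.

For the second, write $\mathcal E=\operatorname{Var}H-g^2$ with $g^2=\sum_nv_n\mathbb E[\vartheta_n^2S_{n-1}^2]\lesssim1$, and define $g'$ likewise. Take $\zeta_n=\vartheta_nS_{n-1}$ in (3.5) and (3.7). The Cauchy–Schwarz inequality gives $g\le g'+C\delta$. Since (3.1) is symmetric, also $g'\le g+C\delta$. Finally, $|\operatorname{Var}H-\operatorname{Var}H'|\lesssim\delta$ by (3.4). ∎

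We turn to the strategy built from option data. Below, $\sup_H$ denotes the supremum over all grids and all claims on them.

**Theorem 2.** *There are $C$ and $\epsilon_0>0$, depending only on $R$ and $T$, such that for $\epsilon\le\epsilon_0$ and every $\kappa\in\mathcal G$,*
$$\sup_H\mathcal R(\hat p,\hat\vartheta)\le C\Big(\frac{\log\hat U}{\hat U}\Big)^2\tag{3.8}$$
*with probability at least $1-\pi\|\rho\|_{L^2}^2\,\epsilon$. Moreover, as $\epsilon\to0$,*
$$\sup_{\kappa\in\mathcal G_\alpha}\mathbb E\sup_H\mathcal R(\hat p,\hat\vartheta)\lesssim\begin{cases}(\log\Lambda)^2\,\Lambda^{-2/\alpha},&0<\alpha\le2,\\ \Lambda^2\epsilon^{2\gamma},&\alpha=0.\end{cases}$$

*Proof.* The Itô isometry gives $\mathbb E\,d(Z,\mathcal O)^2=\pi\|\rho\|_{L^2}^2\epsilon^2$. By Markov's inequality, the event $E=\{d(Z,\mathcal O)\le\sqrt\epsilon\}$ has the stated probability. On $E$ we have $d(\mathcal O,\hat{\mathcal O})\le3\sqrt\epsilon$, so Lemma 2 below shows that
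$$|e^{T\kappa}-e^{T\hat\kappa}|\le\epsilon^{9\gamma}\qquad\text{on }Q_{\epsilon^{-\gamma}}.\tag{3.9}$$
By (2.9), $|e^{T(\kappa-\hat\kappa)}-1|\le\epsilon^{8\gamma}$ on $Q_{\hat U}$. This rectangle is connected and contains $0$, where $\kappa-\hat\kappa$ vanishes. Hence, for small $\epsilon$,
$$|\kappa-\hat\kappa|\le2\epsilon^{8\gamma}/T\le\hat U^{-7}\qquad\text{on }Q_{\hat U}.$$
Theorem 1 now gives (3.8).

For $\kappa\in\mathcal G_\alpha$ and $-\frac12\le\theta\le2$,
$$\operatorname{Re}\kappa(\theta+iu)=\kappa(\theta)-\frac{\sigma^2u^2}2-\int e^{\theta x}(1-\cos ux)\,\nu(dx)\ge-C(1+|u|^\alpha).$$
Together with (3.9), this shows that on $E$ and for small $\epsilon$ we have $\hat U\gtrsim\Lambda^{1/\alpha}$ if $\alpha>0$, and $\hat U=\epsilon^{-\gamma}$ if $\alpha=0$. The function $\log U/U$ decreases for $U\ge3$. Outside $E$ the regret is bounded by a constant, by (2.6), and so contributes $O(\epsilon)$ to the expectation. ∎

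The lower bound concerns the stock positions alone. It thus holds even if an error in the initial capital is not counted.

**Theorem 3.** *Let $0<\alpha\le2$, and let $R$ be at least a constant $R_\alpha$. Suppose that $\rho(x)\ge c\,e^{-k|x|}$ for some $c,k>0$. For all small $\epsilon$ and every equidistant grid with $N\ge\Lambda^{14/\alpha}$, there is a claim for which*
$$\inf_\varphi\ \sup_{\kappa\in\mathcal G_\alpha}\mathbb E\,\mathcal R_0(\varphi)\gtrsim(\log\Lambda)^2\,\Lambda^{-2/\alpha}.$$
*The infimum is over all strategies in which $\varphi_n$ is a measurable function of $Z$ and the whole path $(S_t)_{t\le t_{n-1}}$.*

*Proof.* Lemma 4 below provides $U\asymp\Lambda^{1/\alpha}$, an integer $L\asymp\log U$, and two models in $\mathcal G_\alpha$ with the following properties. Put $b=L/(2U)$ and $x_0=4b$. The Lévy measure $\nu_0$ has no mass within distance $2b$ of $x_0$, whereas $\nu_1(\{x_0\})\ge\frac12$. The joint laws $\mathbf P_0,\mathbf P_1$ of $(Z,S)$ have a common part $\mathbf P_0\wedge\mathbf P_1$ whose mass is bounded away from zero.

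With $n_0=\lfloor N/2\rfloor$, consider
$$H=\tfrac13\max_{n>n_0}\big(b\,S_{n-1}-|S_n-e^{x_0}S_{n-1}|\big)^+ .$$
For small $\epsilon$ this is a claim. It is positively homogeneous in $(S_{n_0},\dots,S_N)$. So in model $\ell\in\{0,1\}$ its value at time $t_{n_0}$ is $p_\ell S_{n_0}$, where $p_\ell$ is its price. The model hedge is therefore the constant $p_\ell$ for all $n\le n_0$.

We show that $p_1-p_0\gtrsim b$. Call a jump large if its modulus exceeds $U^{-3}$. Large jumps have intensity $O(U^6)$, so some grid cell contains two of them only with probability $O(U^{12}/N)$. After removing them, an increment of $X$ over a cell has mean $O(U^3/N)$ and fourth central moment $O(N^{-1}U^{-6}+N^{-2})$. By a union bound, the following event $D$ has probability tending to one in both models: every cell contains at most one large jump, and every $A_n$ is within $1/U$ of the large jump in its cell, or of $0$ if there is none.

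The $n$-th term of $H$ is positive only if $|e^{A_n}-e^{x_0}|<b$. This forces $A_n>0$ and hence $|A_n-x_0|<b$. In model 0 we thus have $H=0$ on $D$, and
$$p_0\le b\,\mathbb E[S^*\mathbf 1_{D^c}]=o(b).$$
In model 1, a jump of size $x_0$ occurs after $t_{n_0}$ with probability at least $1-e^{-T/4}$. If in addition $D$ occurs and $\inf_tS_t\ge a$, then $H\ge a(b-2/U)/3\ge ab/6$. Choosing a small constant $a$ in (2.2) gives $p_1\gtrsim b$.

By (2.5), the sum of the expected regrets in the two models is at least a constant times
$$(p_1-p_0)^2\sum_{n\le n_0}\Delta_n\int S_{n-1}^2\,d(\mathbf P_0\wedge\mathbf P_1).$$
The integrals are bounded away from zero by (2.2). Since $b^2\asymp(\log\Lambda)^2\Lambda^{-2/\alpha}$, the theorem follows. ∎

### 3.2 Discussion of the results

Under the assumptions of Theorem 3, the minimax regret for the least favorable claim and grid has the exact order
$$\frac{(\log\log\epsilon^{-1})^2}{(\log\epsilon^{-1})^{2/\alpha}},\qquad0<\alpha\le2 .$$
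The strategy does not use $\alpha$, so it adapts to the degree of ill-posedness without loss. This differs from adaptation to the smoothness of the Lévy density, which is the question raised in [15] and is not treated here.

The stock path reveals the volatility and much about the small jumps. Theorem 3 shows that this information does not improve the worst-case rate. For $\alpha=2$, the two models in its proof have the same volatility and compound Poisson jumps, with intensities that grow as $\epsilon\to0$. The least favorable claim also depends on $\epsilon$, and a particular contract may admit a faster rate.

The direction of time in (2.7) is essential to the proof. Identity (3.6) can be tested against every strategy of the true model because the true path is generated causally from the calibrated one. Running this construction forwards requires the unknown laws $\mu_n$. Running it backwards requires only the known laws $\mu_n'$, apart from the event $F$.

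## 4 Applications

### 4.1 Confidence statements for the hedging error

Let $\hat{\mathcal E}$ be the minimal mean squared error computed in the calibrated model. The error actually incurred by our strategy is $\mathcal E+\mathcal R(\hat p,\hat\vartheta)$.

**Corollary.** *There is $C$, depending only on $R$ and $T$, with the following property. For $\epsilon\le\epsilon_0$ and every $\kappa\in\mathcal G$, with probability at least $1-\pi\|\rho\|_{L^2}^2\epsilon$, the interval*
$$\Big[\hat{\mathcal E}-C\frac{\log\hat U}{\hat U},\ \hat{\mathcal E}+C\frac{\log\hat U}{\hat U}\Big]$$
*contains both the minimal and the incurred mean squared error, simultaneously for all grids and claims.*

*Proof.* Condition (3.1) holds on the event $E$ from the proof of Theorem 2. Apply both bounds in (3.2). ∎

**Remark.** Let $V$ be the difference between the terminal wealth of our strategy and that of the optimal one. Then $\mathbb EV^2=\mathcal R$. If a real-world law has a square integrable density $f$ with respect to the pricing measure, the real-world mean of $|V|$ is at most $\|f\|_2\,\mathcal R^{1/2}$. That law need not be a Lévy model.

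**Remark.** Suppose that a payoff is the $L^2$-limit of claims on the dyadic grids, as continuously monitored lookback and Asian options are. The spaces of terminal wealths attainable on these grids increase, and their union is dense in the space attainable by continuous trading. The optimal terminal wealths therefore converge. Hence the first bound in (3.2) also holds for the upper limit, as $N\to\infty$, of the regret relative to continuous trading. We do not claim that this convergence is uniform in the model.

### 4.2 An example where the model hedge fails

Let the true model be Black–Scholes with $1/R\le\sigma^2\le R/3$. In the model $\kappa'$, the price is multiplied by $1+h$ or by $1-h$, each at rate $\sigma^2/(2h^2)$, and is constant in between. As $h\to0$,
$$\kappa'(z)=\frac{\sigma^2}{2h^2}\big((1+h)^z+(1-h)^z-2\big)\longrightarrow\frac{\sigma^2}2(z^2-z)$$
locally uniformly. Thus $d(\mathcal O,\mathcal O')\to0$. For any given $U$ and all small $h$, both models lie in $\mathcal G$ and satisfy (3.1).

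On the equidistant grid consider the claim
$$H(s)=\tfrac16\max_n\Big(s_n-s_{n-1}-2\max_{k<n}|s_k-s_{k-1}|\Big)^+,$$
where an empty maximum is zero. Fix $h$ and let $N\to\infty$. We evaluate (2.4) in the model $\kappa'$ at a past whose largest absolute increment is $w$. Cells with two jumps contribute $o(1)$ to the hedge. Without such cells, every nonzero increment after a jump in cell $n$ is at most $1+h$ times the previous one in modulus, and contributes nothing to $H$. So $H=hs_{n-1}/6+O(w)$ after an upward jump in cell $n$, and $H=O(w)$ after a downward jump. Uniformly in $n$,
$$\vartheta_n'=\tfrac1{12}+o(1)+O\big(w/(hs_{n-1})\big).$$

Along Black–Scholes paths, $w\to0$ uniformly in $n$. Moreover $\mathbb EH^2\to0$, so the gains of the true optimal hedge tend to zero in $L^2$. By (2.6) and dominated convergence,
$$\lim_{N\to\infty}\mathcal R_0(\vartheta')=\frac{\operatorname{Var}S_T}{144}\qquad\text{for every small }h .$$
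In contrast, Theorem 1 bounds the regret of the shadow hedge built from the same model by $C(\log U/U)^2$ for every $N$.

## 5 Conclusion

A close fit to European option prices does not by itself make a model's hedge reliable. Averaging that hedge over backward-simulated shadow pasts does, for Lipschitz claims, quadratic loss under the pricing measure, and all models in $\mathcal G$. Under the conditions of Theorem 3, the resulting regret has the minimax order for every $\alpha\in(0,2]$. It comes with an honest, data-driven bound.

For $\alpha=0$ we obtain a polynomial rate, but we have not determined the optimal exponent. The constants have not been optimized, and we have not studied the numerical implementation. Discontinuous payoffs and loss functions other than the quadratic one are not covered.

## 6 Auxiliary results and remaining proofs

### 6.1 Proof of Proposition 1

Put $q_n=K*\mu_n$ and $r_n=K*(e^x\mu_n)$, and define $r_n'$ likewise.

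**Lemma 1.** *Under (3.1),*
$$\int(1+e^x)|q_n-q_n'|\,dx+\int|r_n-r_n'|\,dx\lesssim\Delta_nU^{-6}.$$

*Proof.* The Laplace transform of $K$ is $\hat K(z)=\big(\sinh(ez/U)/(ez/U)\big)^m$. Since $\delta\lesssim1$, it satisfies
$$|\hat K(\theta+iu)|\lesssim\min\{1,(e|u|/U)^{-m}\}\qquad(|\theta|\le2).$$
Let $f_0=q_n-q_n'$ and $f_1=r_n-r_n'$. The Laplace transform of $f_j$ is
$$\hat K(z)\big(e^{\Delta_n\kappa(z+j)}-e^{\Delta_n\kappa'(z+j)}\big).$$
By (2.1), the bracket is $O(\Delta_n|\kappa-\kappa'|(z+j))$. If $-\frac12\le\theta+j\le2$, Fourier inversion, (3.1) and (2.1) give
$$e^{\theta x}|f_j(x)|\lesssim\Delta_n\Big(U^{-6}+\int_U^\infty u^2(eu/U)^{-m}\,du\Big)\lesssim\Delta_n(U^{-6}+U^3e^{-m})\lesssim\Delta_nU^{-6}.$$
Use $\theta=-\frac12$ and $\theta=\frac32$ for $f_0$, and $\theta=\pm\frac12$ for $f_1$. ∎

**Construction.** Let $\Pi_n$ be the splitting kernel of the true model. Take $\xi_0\sim K$ and $A_n'\sim\mu_n'$, all independent. For $n=1,\dots,N$ perform the following steps, with fresh randomness for each draw.

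- Put $z_n'=\xi_{n-1}+A_n'$.
- Given $z_n'$, draw $z_n$ according to a maximal coupling of $q_n'$ and $q_n$.
- Draw $(A_n,\xi_n)$ from $\Pi_n(z_n,\cdot)$.

We claim that $A_1,\dots,A_n,\xi_n$ are independent, with laws $\mu_1,\dots,\mu_n,K$. Suppose this holds for $n-1$. Then $(\xi_{n-1},A_n',z_n',z_n,A_n,\xi_n)$ is independent of $A_{<n}$. Moreover $z_n'\sim q_n'$, hence $z_n\sim q_n$, hence $(A_n,\xi_n)\sim\mu_n\otimes K$. This proves the claim by induction.

Let $F$ be the event that $z_n\ne z_n'$ for some $n$. By Lemma 1,
$$\mathbb P(F)\lesssim\sum_n\Delta_nU^{-6}\lesssim U^{-6}.$$
Put $\beta_n=r_n/q_n$ and $\beta_n'=r_n'/q_n'$, with $0/0=0$, and define
$$a_n=\beta_n(z_n)-1=\mathbb E[Y_n\mid z_n],\qquad a_n'=\beta_n'(z_n')-1=\mathbb E[Y_n'\mid z_n'].$$

**Property 1.** Outside $F$ we have $A_k+\xi_k=\xi_{k-1}+A_k'$ for all $k$. Summing gives $\log S_n-\log S_n'=\xi_0-\xi_n$.

**Property 2.** The independence statements follow from the construction and the induction above. Both $\beta_n(z)$ and $\beta_n'(z)$ lie in $[0,e^{z+\delta}]$, so
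$$(q_n\wedge q_n')\,|\beta_n-\beta_n'|\le|r_n-r_n'|+e^{z+\delta}|q_n-q_n'| .$$
Distinguishing the cases $z_n=z_n'$ and $z_n\ne z_n'$, we obtain
$$\mathbb E|a_n-a_n'|\le\int|r_n-r_n'|\,dz+2\int e^{z+\delta}|q_n-q_n'|\,dz\lesssim\Delta_nU^{-6}.$$

**Property 3.** Given $z_n$, $A_{<n}$ and all the $A_k'$, the pair $(A_n,\xi_n)$ has law $\Pi_n(z_n,\cdot)$. So $Y_n$ has conditional mean $a_n$.

**Property 4.** Let $\mathcal B_n$ be generated by $A_{<n}$, by $(z_k',z_k,A_k,\xi_k)_{k\ge n}$ and by $(A_k')_{k>n}$. The pair $(A_n',\xi_{n-1})$ has law $\mu_n'\otimes K$ and is independent of $A_{<n}$. All other generators of $\mathcal B_n$ are functions of $z_n'$ and of randomness independent of $(A_{<n},A_n',\xi_{n-1})$. Therefore
$$\text{given }\mathcal B_n,\qquad(A_n',\xi_{n-1})\sim\Pi_n'(z_n',\cdot).\tag{6.1}$$
This gives property 4.

**Property 5.** Put $\tilde\xi_{n-1}=\xi_{n-1}$. This variable has density $K$ and is independent of $A_{<n}$. Proceed through $k=n-1,\dots,1$. If $z_j=z_j'$ for all $j$ with $k\le j<n$, put $(\tilde A_k,\tilde\xi_{k-1})=(A_k',\xi_{k-1})$. Otherwise draw this pair afresh from $\Pi_k'(A_k+\tilde\xi_k,\cdot)$.

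The event that decides between the two cases belongs to $\mathcal B_k$, and in the first case $z_k'=A_k+\tilde\xi_k$. The returns $A_{<n}$ and the shadow variables already constructed are measurable with respect to $\mathcal B_k$ and the randomness used for earlier fresh draws. By (6.1), the new pair has conditional law $\Pi_k'(A_k+\tilde\xi_k,\cdot)$ in both cases. This is the recursion (2.7). Outside $F$, only the first case occurs. ∎

### 6.2 From option prices to exponents

**Lemma 2.** *Let $\epsilon$ be small enough, depending on $R$ and $T$. If $\kappa,\kappa'\in\mathcal G$ and $d(\mathcal O,\mathcal O')\le3\sqrt\epsilon$, then $|e^{T\kappa}-e^{T\kappa'}|\le\epsilon^{9\gamma}$ on $Q_{\epsilon^{-\gamma}}$.*

*Proof.* The function $f(z)=(e^{T\kappa(z)}-e^{T\kappa'(z)})/(z+2)^3$ is analytic in $-1<\operatorname{Re}z<3$. It is continuous and $O(|z+2|^{-3})$ on the closed strip. Let $n(\theta)$ be its $L^2$-norm on the line $\operatorname{Re}z=\theta$. Then $n(-1),n(3)\lesssim1$, and $n(1)\le3\sqrt\epsilon$ by (2.3).

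By the three lines theorem for $L^2$-norms, $n$ is log-convex. Hence $n(\theta)\lesssim\epsilon^{1/16}$ for $-\frac34\le\theta\le\frac94$. The mean value property on discs of radius $\frac14$ gives $|f(z)|\lesssim\epsilon^{1/16}$ for $-\frac12\le\operatorname{Re}z\le2$. On $Q_{\epsilon^{-\gamma}}$ the difference in the lemma is therefore $O(\epsilon^{1/16-3\gamma})$, and $1/16-3\gamma>9\gamma$. ∎

### 6.3 The two models for the lower bound

We use a signed measure with a gap both in its support and in its spectrum. Measures with a spectral gap are a familiar device in super-resolution; see for example [8].

**Lemma 3.** *There is an absolute constant $C_0$ such that for every integer $L\ge1$ there is a real sequence $(g_j)_{j\in\mathbb Z}$ with*
$$g_0=1,\qquad g_j=0\quad(1\le|j|\le L),\qquad\sum_j(1+j^2)|g_j|\le e^{C_0L},$$
*and $\sum_jg_je^{ijt}=0$ for $|t|\le2$.*

*Proof.* Let $n=2L+4$ and $g_j=(-1)^jG(j)$, where
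$$G(x)=\Big(\frac{\sin(x/n)}{x/n}\Big)^n\prod_{k=1}^L\Big(1-\frac{x^2}{k^2}\Big).$$
For real $x$,
$$|G(x)|\le\min\{1,(n/|x|)^4\}\prod_{k\le L}(1+n^2/k^2).$$
The last product is at most $(2n^2)^L/(L!)^2\le(72e^2)^L$. This gives the summability bound.

The function $G$ is entire of exponential type one and integrable on the real line. By the Paley–Wiener theorem, $\mathcal FG$ is supported in $[-1,1]$. Poisson summation gives
$$\sum_jg_je^{ijt}=\sum_k\mathcal FG(t+\pi+2\pi k),$$
which vanishes for $|t|\le2<\pi-1$. ∎

**Lemma 4.** *Under the assumptions of Theorem 3 there are constants $c_1,C_1>0$ with the following property. Put $U=C_1\Lambda^{1/\alpha}$, $L=\lfloor c_1\log U\rfloor$ and $x_0=2L/U$. For small $\epsilon$ there are two models in $\mathcal G_\alpha$ such that*

1. *$\nu_0$ has no mass within distance $L/U$ of $x_0$, and $\nu_1(\{x_0\})\ge\frac12$;*
2. *the mass of $\mathbf P_0\wedge\mathbf P_1$ is bounded away from zero.*

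*Proof.* For $\alpha=2$ take $\sigma=1$ and $\nu_*=0$. For $\alpha<2$ take $\sigma=0$ and $\nu_*(dx)=|x|^{-1-\alpha}\mathbf 1_{[-1,0)}(x)\,dx$. Choose $R_\alpha$ so that this base model satisfies the conditions of $\mathcal G_\alpha$ with $R_\alpha/2$ in place of $R$.

*The perturbation.* With the sequence of Lemma 3, put
$$x_j=\frac{j+2L}U,\qquad w_j=g_je^{-x_j^2},\qquad f(z)=\sum_jw_je^{zx_j}.$$
We have
$$e^{zx-x^2}=(4\pi)^{-1/2}\int e^{(z-iy)^2/4}e^{iyx}\,dy,$$
and $\sum_jg_je^{iyx_j}=0$ for $|y|\le2U$. It follows that
$$|f(z)|\lesssim e^{C_0L-U^2/4}\qquad(|\operatorname{Re}z|\le1,\ |\operatorname{Im}z|\le U).\tag{6.2}$$
Let $B=\sum_j|g_j|\ge1$ and $\omega=(f(1)-f(0))/(e-1)$. Define the nonnegative finite measures
$$\pi_0=B\sum_{j\ne0}|w_j|\delta_{x_j}+\omega^+\delta_1,\qquad \pi_1=B\sum_{j\ne0}|w_j|\delta_{x_j}+\sum_jw_j\delta_{x_j}+\omega^-\delta_1 .$$
Put $\nu_\ell=\nu_*+\pi_\ell$. An atom at the origin has no effect and is discarded. Statement 1 follows from Lemma 3, since $x_0\to0$.

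*Membership in $\mathcal G_\alpha$.* Choose $c_1$ so small that $L^2e^{2C_0L}\lesssim U^{\alpha/2}$. For every fixed $q$,
$$\pi_\ell(\mathbb R)=O(U^{\alpha/2}),\qquad\int x^2e^{q|x|}\,\pi_\ell(dx)=O(U^{\alpha/2-2}).\tag{6.3}$$
Hence
$$\int\min(u^2x^2,1)\,\pi_\ell(dx)\lesssim U^{\alpha/2}\min(u^2/U^2,1)\le U^{-\alpha/2}u^\alpha.$$
Adding jumps only increases $\kappa(2)$. So both models belong to $\mathcal G_\alpha$ for small $\epsilon$.

*The laws of the paths.* By the choice of $\omega$,
$$\int(e^x-1)\,d(\pi_1-\pi_0)=0.$$
In both models, $X$ is therefore the sum of one and the same Lévy process and an independent compound Poisson process with Lévy measure $\pi_\ell$. The Hellinger affinity of the two Poisson random measures on $[0,T]\times\mathbb R$ is $e^{-T\eta/2}$, where
$$\eta=\sum_x\Big(\sqrt{\pi_1\{x\}}-\sqrt{\pi_0\{x\}}\Big)^2\le w_0+\sum_{j\ne0}\frac{|w_j|}B+o(1)\le3 .$$
Here the $o(1)$ accounts for the atoms of mass $\omega^\pm$. Thus the affinity of the two laws of $S$ is at least $e^{-3T/2}$.

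*The laws of the option data.* We have
$$\kappa_1(z)-\kappa_0(z)=f(z)-f(0)-\omega(e^z-1).$$
On the line $z=\frac12+iu$ we have $|e^{T\kappa_\ell}|\le1$, and the base model ensures that $|e^{T\kappa_\ell}|\le e^{-c_2|u|^\alpha}$ for $|u|\ge1$ and some $c_2>0$. Use (6.2) for $|u|\le U$ and this decay for $|u|>U$. If $C_1$ is large enough, we obtain
$$|e^{T\kappa_1}-e^{T\kappa_0}|\le\epsilon^3$$
on the whole line. Inverting (2.3) gives $|\mathcal O_1-\mathcal O_0|(x)\lesssim\epsilon^3e^{x/2}$.

By (6.3), every exponential moment of $X_T$ is bounded uniformly in $\epsilon$. Hence $\mathcal O_\ell(x)=O(e^{-q|x|})$ for every $q$. The Kullback–Leibler divergence of the two laws of $Z$ is therefore
$$\frac1{2\epsilon^2}\int\frac{(\mathcal O_1-\mathcal O_0)^2}{\rho^2}\,dx\lesssim\epsilon\int e^{x/2+2k|x|}(\mathcal O_0+\mathcal O_1)\,dx\lesssim\epsilon .$$
So their affinity tends to one.

Since $Z$ and $S$ are independent, the affinity of $\mathbf P_0$ and $\mathbf P_1$ is the product of the two affinities. By Le Cam's inequality, the mass of $\mathbf P_0\wedge\mathbf P_1$ is at least half the square of this product. This proves statement 2. ∎
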